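# A Short Optimality Proof for Collaborative Design Networks with Design-Parameter Interfaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider agents that jointly design a product using a collaborative design network with finite-valued variables. Xiang, Chen and Havens showed that, when agents share only design parameters, one inward and one outward pass of messages yield a design of maximum expected utility. In this work, we give a short, self-contained proof of their theorem, covering every choice of root, arbitrary tie-breaking, and design constraints encoded as zero probabilities. The proof adds up one inequality per agent and lets the messages cancel, a device known from reparameterization of graphical models. It never has to establish that a message or a partial solution is optimal for a subtree.

## 1. INTRODUCTION

A collaborative design network (CDN) [11] describes the uncertain knowledge and the preferences of designers who each supply part of a product. Xiang, Chen and Havens [12] gave an algorithm, CommunicateUtility, for CDNs whose agent interfaces contain only design parameters. Their main result [12, Theorem 7] is that the algorithm produces an optimal overall design. They argue by induction on the depth of the agent tree, comparing the actual execution with hypothetical executions on subtrees and merging each subtree into a single subdomain.

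The algorithm is a form of nonserial dynamic programming [1], as is DPOP [4] in distributed constraint optimization. The usual analysis of such algorithms has two stages. The first shows that inward messages are the optimal values of subproblems. The second shows that the outward pass assembles an optimal solution. See [8, Theorems 1 and 2] and [5, Theorems 1 and 3].

The work closest to ours treats message passing as *reparameterization*: adding a message to one term of an objective and subtracting it from another leaves the objective unchanged [2, 6, 7, 9]. The same device underlies reduced costs in the linear programming view of dynamic programming [3]. It gives local optimality criteria on trees, such as [9, Lemma 4], [6, Corollary V.6] and [7, Proposition 6.17]. These criteria start from max-marginals or from locally consistent tables, which have to be obtained separately.

The cancellation idea belongs to that literature, and we claim no new optimization principle. Our contribution is a direct proof of the CDN theorem in which cancellation is applied to the inward messages exactly as the agents compute them. One identity then replaces both stages of the usual analysis, with no need for max-marginals or a duality theorem. We use only the definitions and the algorithm of [12], and no earlier result.

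Section 2 gives the definitions. Section 3 shows that local evaluations add up to the overall expected utility. Section 4 illustrates the cancellation, and Section 5 states the algorithm and proves the theorem. Section 6 concludes.

## 2. BACKGROUND

### 2.1 Multiply Sectioned Bayesian Networks

A multiply sectioned Bayesian network (MSBN) [10] distributes a finite set $V=\bigcup_i V_i$ of finite-valued variables among agents. Agent $A_i$ holds the *subdomain* $V_i$. We need only two of the defining conditions. The first is that the agents form a hypertree.

**DEFINITION 1.** *A tree on the agents is a* hypertree *if any variable held by two agents is held by every agent on the path between them. The* interface *of adjacent agents $A_i$ and $A_j$ is $V_i\cap V_j$.*

The second is that the joint distribution is a product $P=\prod_i P_i$, where $P_i$ is a nonnegative function of the variables in $V_i$. As usual, variables omitted from the argument of $P$ or $P_i$ are summed out, and conditionals are ratios of such sums.

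### 2.2 Collaborative Design Network

A CDN is an MSBN whose variables include a set $D$ of *design parameters* and a disjoint set $U$ of *utility nodes*. The remaining variables describe performance and environment. Each $u\in U$ takes values in $\{y,n\}$ and has a weight $k_u$. The probability of $u=y$ given the parents of $u$ encodes a utility function.

An *overall design* $\mathbf d$ is a configuration of $D$. A *local design* of $A_i$ is a configuration of $D\cap V_i$, and $\mathbf d_i$ denotes the restriction of $\mathbf d$ to this set. A *partial design* is a configuration of the design parameters in an interface. When a function is applied to a configuration with extra variables, those variables are ignored.

Design constraints are encoded as zero probabilities. Thus $\mathbf d$ is *valid* if $P(\mathbf d)>0$, and a local design $\mathbf x$ of $A_i$ is *valid* if $P_i(\mathbf x)>0$. These are exactly the designs for which the following quantities exist. Since $P$ is a distribution, some overall design is valid.

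**DEFINITION 2.** *The* expected utility *of a valid overall design $\mathbf d$ and the* local expected utility *of a valid local design $\mathbf x$ of $A_i$ are*

$$EU(\mathbf d)=\sum_{u\in U}k_u\,P(u=y\mid \mathbf d),\qquad EV_i(\mathbf x)=\sum_{u\in U\cap V_i}k_u\,P_i(u=y\mid \mathbf x).$$

*An overall design is* optimal *if it is valid and maximizes $EU$ among valid designs.*

## 3. LOCAL EVALUATION WITH PARTIAL DESIGNS AS INTERFACES

When agents share only design parameters, fixing a design separates their evaluations.

**PROPOSITION 3.** *Suppose every interface consists of design parameters. Then an overall design $\mathbf d$ is valid if and only if every $\mathbf d_i$ is valid, and in that case $EU(\mathbf d)=\sum_i EV_i(\mathbf d)$.*

Proof: A variable held by two agents lies in an interface, so the sets $Z_i=V_i\setminus D$ are disjoint. Let $\mathbf z_i$ be a configuration of $Z_i$. Summing $P=\prod_j P_j$ over all the $Z_j$, or over all but $Z_i$, gives

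$$P(\mathbf d)=\prod_j P_j(\mathbf d_j),\qquad P(\mathbf z_i,\mathbf d)=P_i(\mathbf z_i,\mathbf d_i)\prod_{j\ne i}P_j(\mathbf d_j).$$

The first equation proves the claim on validity. For valid $\mathbf d$, dividing the second by the first gives $P(\mathbf z_i\mid\mathbf d)=P_i(\mathbf z_i\mid\mathbf d_i)$. Each utility node lies in exactly one $Z_i$, so $EU(\mathbf d)$ and $\sum_i EV_i(\mathbf d)$ have the same terms. □

Note that the proposition also holds if agents have already exchanged beliefs, so that $A_i$ uses the marginal of $P$ on $V_i$ in place of $P_i$. Indeed, $P(\mathbf d)>0$ implies $P(\mathbf d_i)>0$, which implies $P_i(\mathbf d_i)>0$. Averaging over the valid overall designs that extend $\mathbf d_i$ gives $P(\mathbf z_i\mid\mathbf d_i)=P_i(\mathbf z_i\mid\mathbf d_i)$.

## 4. EXAMPLE: CANCELLATION OF MESSAGES

We first show the idea on the four-agent example of [12, Section 4], where utilities are scaled to integers. The proof does not depend on this section.

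Agents $A_1$ and $A_2$ report to $A_3$, which reports to the root $A_4$. Each agent adds the values it receives to its own utility and reports the best total for each partial design. The root's best total is 50. The table shows the entries selected by the design with shared parameters $(s_1,s_2,s_3)=(0,1,0)$ and private parameters $(d_1,d_2,d_3,d_4)=(1,1,0,1)$. An agent's *shortfall* is its best total minus its total at this design.

| Agent | Best total | Received | Own utility | Shortfall |
|---|---|---|---|---|
| $A_1$ | 15 | none | 14 | 1 |
| $A_2$ | 10 | none | 7 | 3 |
| $A_3$ | 42 | 15 + 10 | 11 | 6 |
| $A_4$ | 50 | 42 | 6 | 2 |

The values 15, 10 and 42 are each sent once and received once, so they cancel when the shortfalls are added. The sum is $12=50-38$, where 38 is the utility of the design. No shortfall can be negative, so no design exceeds 50. A design in which every shortfall is zero attains 50.

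## 5. OPTIMALITY FOR ANY NUMBER OF AGENTS

We restate Algorithms 3–5 of [12], assuming that every interface consists of design parameters. Choosing a root $A_r$ gives every other agent $A_i$ a parent, and we write $I_i$ for its interface with that parent. We set $I_r=\emptyset$, which has a single, empty, configuration.

**ALGORITHM 1 (CollectUtility).** *When called, $A_i$ does the following:*

1. *Call CollectUtility in each child $A_j$ and receive a table $MEV_j$.*
2. *List each valid local design $\mathbf x$ for which all these tables have an entry, and compute*
$$EV'_i(\mathbf x)=EV_i(\mathbf x)+\sum_{A_j\text{ child of }A_i}MEV_j(\mathbf x).\tag{1}$$
3. *For each configuration $\mathbf e$ of $I_i$ that has a listed extension, compute*
$$MEV_i(\mathbf e)=\max\{EV'_i(\mathbf x):\mathbf x\text{ is listed and extends }\mathbf e\},\tag{2}$$
*and store any maximizer as the* label *of $\mathbf e$. Return $MEV_i$.*

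**ALGORITHM 2 (DistributeUtility).** *When called with $\mathbf e$, $A_i$ adopts the label of $\mathbf e$ as its local design $\mathbf d_i^*$. It then calls DistributeUtility in each child $A_j$ with the restriction of $\mathbf d_i^*$ to $I_j$.*

**ALGORITHM 3 (CommunicateUtility).** *Choose any root $A_r$. Run CollectUtility there, and then run DistributeUtility there with the empty configuration.*

The root's table $MEV_r$ is a single number, denoted $MEV$. In [12], this number is computed at the start of the outward pass and forwarded to all agents, which changes no choice. Step 2 makes explicit that designs without a defined evaluation are skipped. In the absence of constraints, every local design is listed.

**THEOREM 4** ([12, Theorem 7]). *Let a CDN have finite-valued variables and interfaces consisting of design parameters. For every root and every way of breaking ties, the local designs adopted in CommunicateUtility are the restrictions of an optimal overall design $\mathbf d^*$, and $EU(\mathbf d^*)=MEV$.*

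Proof: Let $\mathbf d$ be any valid overall design. Every $A_i$ lists $\mathbf d_i$: it is valid by Proposition 3, and once the children have listed their restrictions of $\mathbf d$, their tables have the required entries. So all terms below are defined. Each agent other than the root is the child of exactly one agent. Hence (1) and Proposition 3 give

$$
\begin{aligned}
\sum_i\big[MEV_i(\mathbf d)-EV'_i(\mathbf d)\big]
&=\sum_i MEV_i(\mathbf d)-\sum_{j\ne r}MEV_j(\mathbf d)-\sum_i EV_i(\mathbf d)\\
&=MEV-EU(\mathbf d).
\end{aligned}\tag{3}
$$

By (2), every bracket is nonnegative. Therefore $EU(\mathbf d)\le MEV$.

Since a valid design exists, the root has a label. Labels are listed, so each child has a label for the partial design it is sent. Thus every agent adopts a valid local design. Adjacent agents agree on their interface, so by Definition 1 all agents holding a variable agree on its value. The adopted designs therefore form an overall design $\mathbf d^*$, which is valid by Proposition 3.

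Each $\mathbf d_i^*$ attains the maximum in (2) for its own restriction to $I_i$. Thus every bracket in (3) is zero at $\mathbf d^*$, and $EU(\mathbf d^*)=MEV$. □

Note that every maximum in this proof ranges over the local designs of one agent. The inductive proofs must relate a maximum over a whole subtree to maxima over its branches, and must show that optimal choices for the branches combine into an optimal whole. Neither step occurs here. We traverse the tree only to check that table entries exist and that the adopted designs agree.

## 6. CONCLUSION

For finite-valued CDNs whose agents share only design parameters, the optimality theorem of [12] follows from the single identity (3). The gap between the root's value and the expected utility of any valid design is a sum of local shortfalls. The inward pass makes every shortfall nonnegative, and the outward pass selects a design at which they all vanish.
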